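# ESTIMATING TRAJECTORIES THAT SLOW DOWN

Claude

*Autonomous unpublished manuscript*

Let $f$ be a closed plane curve in a given Hölder ball of order $\beta$. It is observed through the unordered points $f(k/n)+e_{n,k}$, $1\le k\le n$, where the errors are independent, isotropic and Gaussian, with a known fixed variance. We ask how fast the curve must move if its smoothness is to help in estimating $f([0,1])$ in the Hausdorff distance. With no lower bound on the speed, the minimax risk is shown to have the exact order $(\log\log n)^2/\log n$ for every $\beta\ge1$. If $\beta>1$ and the speed is at least $v_n$, where $v_n$ does not exceed a small constant, there is a threshold. The risk is $(\log n)^{-\beta+o(1)}$ when $v_n(\log\log n)^{2(\beta-1)}\to\infty$, and it is $(\log n)^{-1+o(1)}$ when this product tends to zero.

*AMS 2020 subject classifications.* Primary 62G05; secondary 62C20, 41A17.

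*Key words and phrases.* Unlabelled data, trajectory estimation, minimax rate, moment matching, Green function.

## 0. Introduction

Let $f:[0,1]\to\mathbb C$ be continuously differentiable and put

$$Z_{n,k}=f(k/n)+e_{n,k},\qquad k=1,\dots,n. \tag{0.1}$$

The real and imaginary parts of the errors are independent $N(0,\sigma^2)$ variables, and $\sigma>0$ is known. Only the unordered set

$$\{Z_{n,k}:1\le k\le n\} \tag{0.2}$$

is observed. The object to be estimated is the trajectory $L_f=f([0,1])$, and the loss is the Hausdorff distance $d_H$.

Chow (1987) introduced this problem. Under the condition

$$\min_\theta|f'(\theta)|>0 \tag{0.3}$$

he obtained the rate $(\log n)^{-1/12+\eta}$ for every $\eta>0$. He then removed (0.3) by Sard's theorem, which preserved consistency but gave no rate. This leaves a natural question. Does the speed of the curve affect the attainable accuracy, and if so, how slowly may the curve move?

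The purpose of this paper is to answer that question. If the curve may stop, then no fixed number of bounded derivatives improves on one derivative by more than a constant factor. For closed curves of smoothness $\beta>1$, the benefit of smoothness disappears when the minimum speed falls through the order $(\log\log n)^{-2(\beta-1)}$.

The closest later work concerns i.i.d. samples. For possibly noncompact manifolds of positive reach in Gaussian noise, Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) proved a lower bound $1/\log n$ and an upper bound $(\log n)^{-1/2+\eta}$. Capitao-Miniconi, Gassiat and Lehéricy (2023) obtained $(\log\log n)^{2+\eta}/\log n$ for compactly supported laws that give enough mass to small balls. They allow unknown noise under an identifiability condition, and their lower bound matches up to an arbitrarily small power of $\log n$. The upper bound in our Theorem 2 is a small refinement of theirs for known noise. The main new results are the matching lower bound at every smoothness, and the threshold. Related problems are treated by Rigollet and Weed (2019), for monotone real functions, and by Lo and Khoo (2024), for polygonal curves.

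Fix $\beta\ge1$ and $A>0$, and let $p=\lceil\beta\rceil$. Write $\|f\|_\beta$ for the largest of $\|f\|_\infty,\dots,\|f^{(p-1)}\|_\infty$ and the Hölder seminorm of $f^{(p-1)}$ of order $\beta-p+1$. For $v\ge0$ define

$$\mathcal F(v)=\{f\in C^1(\mathbb R,\mathbb C):\ f\text{ has period }1,\ \|f\|_\beta\le A,\ \min|f'|\ge v\}.$$

Crossings, tangencies and retracing are all allowed. The minimax risk is

$$R_n(v)=\inf_{\hat L}\ \sup_{f\in\mathcal F(v)}\mathbb E_f\,d_H(\hat L,L_f),$$

where $\hat L$ ranges over the nonempty compact sets computed measurably from (0.2). An empty class has risk zero. The letters $c$ and $C$ denote positive constants that depend only on $\beta,A,\sigma$, and on $\eta$ where that parameter is present.

## 1. Preliminary results on polynomials and Gaussian mixtures

We gather here the known tools used below. Let $\mathcal P_m$ be the space of real polynomials of total degree at most $m$ in $x=\operatorname{Re}z$ and $y=\operatorname{Im}z$. Put $\mu_f(P)=\int_0^1P(f(\theta))\,d\theta$.

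(a) Let $\|P\|_1$ be the sum of the absolute values of the coefficients of $P$. This norm is submultiplicative. On $\mathcal P_m$, a rigid motion with bounded translation changes it by a factor of at most $C^m$. The Chebyshev polynomial $T_d$ has $\|T_d\|_1\le3^d$.

(b) *Needle polynomials* [see Lasserre and Pauwels (2019) for their use in support recovery]. For $0<\Lambda\le A$ let

$$\Phi(z)=\Phi_{d,\Lambda}(z)=T_d\Big(1+\frac{\Lambda^2-|z|^2}{4A^2}\Big)\in\mathcal P_{2d}.$$

On $|z|\le2A$ we have $-1\le\Phi\le\Phi(0)$. Since $T_d(1+u)\ge\frac12(1+\sqrt{2u})^d$ for $u\ge0$,

$$|\Phi(z)|\le1\ \text{ if }\Lambda\le|z|\le2A,\qquad \Phi(z)\ge\tfrac12e^{d\Lambda/(4A)}\ \text{ if }|z|\le\Lambda/2. \tag{1.1}$$

Markov's inequality for polynomials, applied on a diameter, gives

$$\Phi(z)\ge\Phi(0)/2\quad\text{if }|z|\le A/(4d^2). \tag{1.2}$$

(c) *Green functions* [Ransford (1995), Sections 4.4 and 5.5]. Let $G(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of the complement of $[-1,1]$ with pole at infinity. Writing $\zeta=\cosh(G+it)$ shows that $|\operatorname{Im}\zeta|\le\sinh G\le|\zeta|$. Hence

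$$\tfrac23|\operatorname{Im}\zeta|\le G(\zeta)\le|\zeta|,\qquad|\zeta|\le1. \tag{1.3}$$

Let $I\subset[-1,1]$ be a closed interval and let $E=T_K^{-1}(I)\subset[-1,1]$. The corresponding Green function is $G_E=K^{-1}G_I\circ T_K$. It is continuous, harmonic off $E$, and zero on $E$. On $[-1,1]$ it is at most $K^{-1}\log(8/|I|)$, so the maximum principle gives

$$G\le G_E\le G+K^{-1}\log(8/|I|). \tag{1.4}$$

The Bernstein–Walsh inequality states that $|F|\le e^{mG_E}\max_E|F|$ for every polynomial $F$ of one variable and degree at most $m$.

(d) *Estimation of moments* [compare Wu and Yang (2020)]. Let $He_a$ be the monic Hermite polynomials for the standard normal law. Define a linear functional by

$$\hat\mu_n(x^ay^b)=\frac{\sigma^{a+b}}n\sum_{k=1}^nHe_a(\operatorname{Re}Z_{n,k}/\sigma)\,He_b(\operatorname{Im}Z_{n,k}/\sigma).$$

It depends only on (0.2). Put $m_n=\lfloor\log n/(4\log\log n)\rfloor$ and

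$$\Omega_n=\{|\hat\mu_n(P)-\mu_f(P)|\le n^{-1/4}\|P\|_1\text{ for all }P\in\mathcal P_{m_n}\}.$$

For large $n$, uniformly over $f$ with $|f|,|f'|\le A$,

$$\Pr(\Omega_n)\ge1-n^{-2}. \tag{1.5}$$

To see this, use $He_a(u+t)=\sum_j\binom aj u^{a-j}He_j(t)$. For standard normal $t$, it shows that $\sigma^aHe_a(x/\sigma+t)$ has mean $x^a$ and second moment at most $a!(|x|+\sigma)^{2a}$. For a monomial of degree at most $m=m_n$, the bias of $\hat\mu_n$ is a Riemann sum error of at most $C^m/n$. The total error therefore has $L^2$ norm at most $C^m\sqrt{m!/n}\le n^{-3/8+o(1)}$.

This error is a polynomial of degree at most $m$ in Gaussian variables. Its $L^{24}$ norm is thus at most $23^{m/2}$ times its $L^2$ norm [Janson (1997), Theorem 5.10]. So it exceeds $n^{-1/4}$ with probability at most $n^{-3+o(1)}$. A union bound over the monomials gives (1.5).

(e) *Permutation mixtures* [Han and Niles-Weed (2024), Theorem 1.2(3) and the remark preceding it]. Suppose that the probability measures $\pi_1,\dots,\pi_n$ satisfy $\chi^2(\pi_j\|\pi_k)\le u$ for all $j,k$. Draw independently once from each, and permute the results uniformly at random. The resulting law $\mathbb P$ and the product law $\mathbb Q=(n^{-1}\sum_k\pi_k)^{\otimes n}$ satisfy

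$$\chi^2(\mathbb P\|\mathbb Q)\le(1+u)^{1+u}-1. \tag{1.6}$$

## 2. Statements of the main results

By Section 1d, the data determine accurately the moments of $\mu_f$ up to a degree $m$ of order $\log n/\log\log n$. We begin with the deterministic question of how far apart two trajectories can be when these moments agree.

**THEOREM 1.** *Let $\beta\ge1$, $A>0$ and $\eta>0$. For all large $m$, each of the following holds for some pair of infinitely differentiable curves $f,g$ with $\mu_f=\mu_g$ on $\mathcal P_m$:*

(i) *$f,g\in\mathcal F(0)$ and $d_H(L_f,L_g)\ge c\,m^{-1}\log m$;*

(ii) *$f,g\in\mathcal F\big(c(\log m)^{-2(\beta-1)}\big)$ and $d_H(L_f,L_g)\ge m^{-1-\eta}$;*

(iii) *$f,g\in\mathcal F(c)$ and $d_H(L_f,L_g)\ge c\,m^{-\beta}$.*

*The constant $c$ depends on $\eta$ only in* (ii).

Part (iii) is a closed version of the cosine example of Genovese et al. (2012). Parts (i) and (ii) need a different construction.

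For the estimator, let $d_n=\lfloor m_n/2\rfloor$ and

$$\delta_n=\frac{8A\log d_n}{d_n}\sim\frac{64A(\log\log n)^2}{\log n}.$$

As in Chow (1987), we take a level set of a symmetric function of the data:

$$X_n(z)=\hat\mu_n\big(\Phi_{d_n,\delta_n}(z-\cdot)\big),\qquad \hat L_n=\{z:|z|\le A,\ X_n(z)\ge2\}.$$

If this set is empty, replace it by $\{0\}$.

**THEOREM 2.** *For every $\beta\ge1$, $A>0$ and $\sigma>0$, and all large $n$,*

$$c\,\frac{(\log\log n)^2}{\log n}\le R_n(0)\le C\,\frac{(\log\log n)^2}{\log n}. \tag{2.1}$$

*The set $\hat L_n$ attains the upper bound uniformly over all continuously differentiable $f:[0,1]\to\mathbb C$, closed or not, with $|f|,|f'|\le A$. For each such $f$,*

$$\Pr\big(L_f\subseteq\hat L_n\subseteq\{z:\operatorname{dist}(z,L_f)\le\delta_n\}\text{ for all large }n\big)=1. \tag{2.2}$$

It follows that (2.1) also holds for the Hölder ball of curves that need not be closed.

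The following heuristic explains where a bound on the speed begins to help. A curve in $\mathcal F(v)$ can return to a given spot about $v^{-1/(\beta-1)}$ times. About $\log m$ nearly parallel strands, each carrying a minute ripple, prevent polynomials of degree $m$ from gaining resolution between one length scale and the next. There are about $\log m$ scales between $1$ and $1/m$. The critical number of returns should therefore be $(\log m)^2$. The next theorem confirms this.

**THEOREM 3.** *Let $\beta>1$ and $\eta>0$. There are positive constants $c_\eta$ and $C_\eta$, depending also on $\beta,A,\sigma$, such that for all large $n$*

$$R_n(v)\le(\log n)^{-\beta+\eta}\quad\text{if }v\ge C_\eta(\log\log n)^{-2(\beta-1)}, \tag{2.3}$$

$$R_n(v)\ge(\log n)^{-1-\eta}\quad\text{if }v\le c_\eta(\log\log n)^{-2(\beta-1)}. \tag{2.4}$$

**COROLLARY 4.** *Let $\beta>1$. There is $v_0=v_0(\beta,A,\sigma)>0$ such that, for $0\le v_n\le v_0$,*

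$$R_n(v_n)=\begin{cases}(\log n)^{-\beta+o(1)},&\text{if }v_n(\log\log n)^{2(\beta-1)}\to\infty,\\[2pt](\log n)^{-1+o(1)},&\text{if }v_n(\log\log n)^{2(\beta-1)}\to0.\end{cases}$$

Sections 3, 4 and 5 contain the proofs of the three theorems, in that order. The corollary is proved with Theorem 3. Extensions and open questions are in Section 6.

## 3. Proof of Theorem 1

We dispose of (iii) first. For a small constant $a$ and $b=m+1$, let

$$f_\pm(\theta)=ae^{2\pi i\theta}(1\pm b^{-\beta}\cos2\pi b\theta).$$

Then $\|f_\pm\|_\beta\le Ca\le A$ and $|f_\pm'|\ge\pi a$. If $j+l\le m$ and $j\ne l$, the integral of $f_\pm^j\bar f_\pm^{\,l}$ is zero. If $j=l$, a shift of $\theta$ by $1/(2b)$ shows that the two integrals agree. Every point of $L_{f_-}$ has modulus at most $a$, or has argument at least $\pi/(2b)$ in absolute value. Its distance from $f_+(0)$ is therefore at least $ab^{-\beta}$. This proves (iii).

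For (i) and (ii), both curves will make many horizontally displaced laps of a track $\Gamma$. The curve $g$ will make one additional lap with no displacement. The curve $f$ will reproduce the moments of that lap by varying its speed on the others. There are two choices of parameters.

*Case* (i). Let $H=m^{-1/2}$ and $\Gamma(s)=iH\sin s$. Put

$$J=4p,\qquad r=(m^{-1}\log^3m)^{1/J},\qquad q=\lfloor(\log m)/(56p)\rfloor.$$

*Case* (ii). Let $H=1$ and $\Gamma(s)=e^{is}$. Fix $r\in(0,1/7)$ so small that $\log r/\log(7r)\le1+\eta/2$. Let $J$ be the least integer with $m(7r)^J\le1$, and let $q=1$.

In both cases, let $K$ be the least odd integer not smaller than $3(p+1)r^{-1}\log m$. Let $\rho_0\le1/8$ be a small absolute constant, to be fixed in Step 4. Put

$$M=7m,\qquad\varepsilon=M^{-p-1},\qquad\rho_j=\rho_0r^j,\qquad S=2m(7r)^J,$$

$$D=\lceil S+4(p+1)\log m\rceil,\qquad h=\rho_J/(4D),\qquad K'=\lceil2e^{7q}\rceil.$$

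Then $1\le q\le D/4$ for large $m$. The orders of magnitude are

$$\begin{aligned}&\text{(i)}&&K=m^{1/(4p)+o(1)},\quad K'\le3m^{1/(8p)},\quad D\asymp\log^3m,\quad h\asymp m^{-1};\\&\text{(ii)}&&J\asymp K\asymp D\asymp\log m,\quad K'\asymp1,\quad\rho_J\ge c\,m^{-1-\eta/2}.\end{aligned} \tag{3.1}$$

Define the real displacements

$$\xi_j(s)=\rho_j\big(\cos(s/K)+\varepsilon\cos Ms\big),\qquad0\le j<J.$$

For $P\in\mathcal P_m$, $s\in\mathbb R$ and complex $\zeta$, write

$$\|P\|_*=\max_{0\le j<J}\ \sup_s|P(\Gamma(s)+\xi_j(s))|,\qquad F_s(\zeta)=P\big(\operatorname{Re}\Gamma(s)+\zeta,\ \operatorname{Im}\Gamma(s)\big).$$

We need two lemmas. The first uses a small rapid oscillation to make a smooth curve control polynomials as a thick set would. A related phenomenon appears in Diederich and Fornæss (1982).

**LEMMA 3.1.** *For large $m$, every $P\in\mathcal P_m$ satisfies $|F_s(\zeta)|\le2e^S\|P\|_*$ for all real $s$ and all $|\zeta|\le\rho_J$.*

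**LEMMA 3.2.** *For integers $q,D$ with $1\le q\le D/4$, there are real numbers $c_l$, indexed by the integers $q<|l|\le D$, such that $|c_l|\le e^{7q}$ and*

$$\Big|F(0)-\sum_lc_lF(l)\Big|\le e^{-D}\max_{|\zeta|=4D}|F(\zeta)|$$

*for every polynomial $F$.*

Assuming these, we prove (i) and (ii) in four steps.

*Step 1. An exact identity.* On $\mathcal P_m$ define

$$\mathcal E(P)=\int_0^{2\pi}\Big[P(\Gamma(s))-\sum_lc_lP(\Gamma(s)+lh)\Big]ds.$$

Apply Lemma 3.2 to $F_s(h\zeta)$, and then apply Lemma 3.1. This gives

$$|\mathcal E(P)|\le4\pi e^{S-D}\|P\|_*\le4\pi m^{-4(p+1)}\|P\|_*.$$

By the Hahn–Banach and Riesz theorems there are signed measures $\lambda_j$ on $\mathbb R/2\pi K\mathbb Z$, each of total variation at most $4\pi m^{-4(p+1)}$, such that

$$\mathcal E(P)=\sum_{j<J}\int P(\Gamma+\xi_j)\,d\lambda_j.$$

Each integrand is a trigonometric polynomial in $s/K$ of degree at most $mMK$. We may therefore replace $d\lambda_j$ by $w_j(s)\,ds$, where

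$$w_j(s)=\frac1{2\pi K}\sum_{|k|\le mMK}\int e^{ik(s-t)/K}\,d\lambda_j(t).$$

The function $w_j$ is real. For $0\le\nu\le p$ and large $m$,

$$|w_j^{(\nu)}|\le4\pi(mM)^{\nu+1}m^{-4(p+1)}\le1/m. \tag{3.2}$$

Let $(\xi,b,w)$ range over the $J$ triples $(\xi_j,K,w_j)$, said to be of the first kind, and the $2(D-q)$ triples $(lh,K',c_l/K')$, said to be of the second kind. In each triple, $\xi$ and $w$ have period $2\pi b$, and $|w|\le1/2$. We have shown that

$$\int_0^{2\pi}P(\Gamma)\,ds=\sum_{(\xi,b,w)}\int_0^{2\pi b}P(\Gamma+\xi)\,w\,ds,\qquad P\in\mathcal P_m. \tag{3.3}$$

*Step 2. Joining the laps.* For each triple, divide $[\pi/2,\pi/2+12\pi b]$ into three stages of length $4\pi b$. In each of the two outer stages, the points at distance at least $\pi/4$ from the ends of the stage form its *raised interval*. Choose smooth functions $\omega$ and $\psi$, with values in $[0,1]$, as follows.

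- The function $\omega$ is $1$ on the raised intervals. It is $0$ on the middle stage and near the ends of the whole interval.
- The function $\psi$ is $1$ between the raised intervals. It is $0$ before the first and after the second.

We can arrange that $|\omega^{(\nu)}|\le C_\nu$ and $|\psi^{(\nu)}|\le C_\nu b^{-\nu}$, with $C_\nu$ depending only on $\nu$. The *block* of the triple is the path

$$\Gamma(s)+\psi(s)\xi(s)+2iH\omega(s).$$

Every block agrees with $\Gamma$ near its ends, and both ends are congruent to $\pi/2$ modulo $2\pi$. Traversing the blocks in succession therefore gives a smooth closed curve $\gamma(s)$.

Fix a smooth $\chi\ge0$, supported in $(0,2)$, with $\sum_{k\in\mathbb Z}\chi(t+k)=1$. On each block, let $s_0$ be the beginning of the middle stage and put

$$\tilde w(s)=w(s)\,\chi\big((s-s_0)/(2\pi b)\big).$$

By periodicity and (3.3),

$$\int P(\gamma)(1+\tilde w)\,ds=\int P(\gamma)\,ds+\int_0^{2\pi}P(\Gamma)\,ds,\qquad P\in\mathcal P_m. \tag{3.4}$$

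Let $\tilde f$ be $\gamma$ parametrized by the time $t$ with $dt=(1+\tilde w)\,ds$. Let $\tilde g$ be $\gamma$ followed by one lap of $\Gamma$, parametrized by $s$. Taking $P=1$ in (3.4) shows that both curves have the period

$$\Theta=2\pi+12\pi\big(JK+2(D-q)K'\big).$$

By (3.4), their moments agree up to degree $m$. This property survives any common rescaling of time and space.

*Step 3. Separation.* The point $\Gamma(0)$ lies on $\tilde g$. We claim that its distance from $\gamma$ is at least $\delta/2$, where

$$\delta=\min\{qh,\ \rho_{J-1}/(4K)\}\le H.$$

Outside the middle stages, either $\omega=1$ or $\sin s\ge1/\sqrt2$. Hence $\operatorname{Im}\gamma\ge H/\sqrt2$ there.

Suppose that $|\Gamma(s)+\xi(s)-\Gamma(0)|<\delta/2$ in a middle stage. Then $|\sin s|<1/2$, so $s$ is within $\pi/4$ of a multiple of $\pi$. Since $K$ is odd, $|\cos(s/K)|\ge1/(2K)$. Since $\varepsilon\le1/(4K)$, a triple of the first kind has $|\xi(s)|\ge\rho_{J-1}/(4K)$. A triple of the second kind has $|\xi|>qh$. Thus $|\xi(s)|\ge\delta$ in either event.

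In case (i) this is already a contradiction. In case (ii), the bound $|\xi|\le1/4$ forces $\cos s>0$. Then $1-\cos s\le|\sin s|<\delta/2$, which gives $|\xi(s)|<\delta$, again a contradiction. The claim follows. By (3.1),

$$\delta\asymp m^{-1}\log m\ \text{ in case (i)},\qquad\delta\ge c\,m^{-1-\eta/2}/\log m\ \text{ in case (ii)}. \tag{3.5}$$

*Step 4. Smoothness and speed.* The functions $\gamma$ and $\tilde w$, together with their derivatives up to order $p$, are bounded by $C$. Since $|\tilde w|\le1/2$, the derivatives of $s(t)$ of orders $1,\dots,p$ are also bounded by $C$. The same then holds for $\tilde f$, $\tilde g$ and their first $p$ derivatives.

In case (i), we have $\Theta\asymp K$ and $K^p\le m^{1/2}$. Let $1\le\nu\le p$. On a block of the first kind,

$$|\gamma^{(\nu)}|\le C(H+K^{-\nu}+\varepsilon M^p)\le CK^{-\nu}.$$

On such a block, (3.2) shows that the derivatives of $s(t)$ of orders $2,\dots,p$ are $O(1/m)$. On a block of the second kind, and on the additional lap, the derivatives of the path of orders $1,\dots,p$ are at most $C(H+\rho_J)\le CK^{-p}$. The chain rule now gives $|\tilde f^{(\nu)}|,|\tilde g^{(\nu)}|\le CK^{-\nu}$ everywhere. For a small constant $a$, the curves

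$$f(\theta)=a\tilde f(\Theta\theta),\qquad g(\theta)=a\tilde g(\Theta\theta)$$

therefore belong to $\mathcal F(0)$. With (3.5), this proves (i).

In case (ii), we have $\Theta\asymp\log^2m$. Fix $\rho_0$ so small that $|(\psi\xi)'|\le2(C_1+1)\rho_0\le1/5$. Where $\omega'=0$, we have $|\gamma'|\ge4/5$. Elsewhere $\sin s\ge1/\sqrt2$, so that $|\operatorname{Re}\gamma'|\ge1/2$. Hence $\tilde f$ and $\tilde g$ have speed at least $1/3$. Put

$$f(\theta)=a\Theta^{-\beta}\tilde f(\Theta\theta),\qquad g(\theta)=a\Theta^{-\beta}\tilde g(\Theta\theta).$$

For small $a$, their norms are at most $Ca\le A$. Their speeds are at least $a\Theta^{1-\beta}/3\ge c(\log m)^{-2(\beta-1)}$. Their trajectories are at Hausdorff distance at least $a\Theta^{-\beta}\delta/2\ge m^{-1-\eta}$. This proves (ii).

We now prove the two lemmas.

**PROOF OF LEMMA 3.1.** Fix $j<J$ and $u\in[-1,1]$, and let

$$V(s)=P\big(\Gamma(s)+\rho_j(\cos(s/K)+\varepsilon u)\big).$$

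This is a trigonometric polynomial whose frequencies in $s$ are at most $m$. Bernstein's inequality gives $|V'|\le m\|V\|_\infty$. Every $s$ is within $\pi/M$ of a point $s'$ with $\cos Ms'=u$, and $|V(s')|\le\|P\|_*$. Thus $\|V\|_\infty\le\|P\|_*+(\pi/7)\|V\|_\infty$, so $\|V\|_\infty\le2\|P\|_*$. Since $\Gamma$ has period $2\pi$, it follows that

$$|F_s(\rho_jx)|\le2\|P\|_* \tag{3.6}$$

for every real $x$ within $\varepsilon$ of one of the numbers $\cos((s+2\pi k)/K)$, $k\in\mathbb Z$.

Fix $s$. Choose a closed interval $I\subset[-1,1]$ of length $\varepsilon^2$ containing $\cos s$, and let $E=T_K^{-1}(I)$. We use the inequality

$$|\cos t-\cos t'|\ge2(t-t')^2/\pi^2,\qquad t,t'\in[0,\pi].$$

If $\cos\vartheta\in E$, it shows that one of $\pm K\vartheta$ is within $3\varepsilon$ of $s+2\pi\mathbb Z$. As $K\ge3$, (3.6) holds on $E$ for every $j<J$. By (1.4) and the choice of $K$, we also have $G\le G_E\le G+r$ for large $m$.

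If $\|P\|_*=0$, then $F_s=0$ and there is nothing to prove. Otherwise put

$$U_j(\zeta)=\log\frac{|F_s(\rho_j\zeta)|}{2\|P\|_*}.$$

We show by induction that $U_j\le2m(7r)^j$ on the closed unit disc, for $0\le j\le J$. For $j=0$, the Bernstein–Walsh inequality and (1.3) give $U_0\le mG_E\le2m$.

For the induction step, consider

$$B(\zeta)=3G_E(\zeta)+\operatorname{Re}(\zeta^2).$$

This function is continuous, harmonic off $E$, and nonnegative on $E$. On the unit circle, (1.3) gives

$$B\ge2|\operatorname{Im}\zeta|+1-2(\operatorname{Im}\zeta)^2\ge1.$$

For $j<J$, the subharmonic function $U_j$ is nonpositive on $E$. The maximum principle therefore gives $U_j\le2m(7r)^jB$ in the disc. For $|\zeta|\le r$ we have $B\le6r+r^2\le7r$. Since $U_{j+1}(\zeta)=U_j(r\zeta)$, the induction is complete. The case $j=J$ is the lemma. □

**PROOF OF LEMMA 3.2.** Let

$$\kappa(\zeta)=\Big(\frac{\sin(\zeta/(8q))}{\zeta/(8q)}\Big)^{2q},\qquad\Pi(\zeta)=\prod_{q<j\le D}(\zeta^2-j^2).$$

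Let $b_l$ be the Lagrange weights for interpolating the value at $0$ from the nodes $q<|l|\le D$. Put $c_l=b_l\kappa(l)$. Hermite's remainder formula, applied to $F\kappa$, reads

$$F(0)-\sum_lc_lF(l)=\frac1{2\pi i}\oint_{|\zeta|=4D}\frac{\Pi(0)}{\Pi(\zeta)}\,F(\zeta)\kappa(\zeta)\,\frac{d\zeta}\zeta.$$

On the contour, $|\kappa|\le e^D$ and $|\Pi(0)/\Pi(\zeta)|\le15^{-(D-q)}\le e^{-2D}$. This gives the error bound.

By symmetry, it is enough to bound $c_l$ for $l>0$. We have

$$b_l=\frac12\prod_{\substack{q<j\le D\\j\ne l}}\frac{j^2}{j^2-l^2},\qquad\prod_{\substack{1\le j\le D\\j\ne l}}\frac{j^2}{|j^2-l^2|}=\frac{2(D!)^2}{(D-l)!\,(D+l)!}\le2.$$

Hence $|b_l|\le\prod_{j\le q}(l^2/j^2)\le(el/q)^{2q}$. Since $|\kappa(l)|\le(8q/l)^{2q}$, we obtain $|c_l|\le(8e)^{2q}\le e^{7q}$. □

## 4. Proof of Theorem 2

We start with the upper bound. Write $\Phi=\Phi_{d_n,\delta_n}$. On $\Omega_n$, Section 1a shows that for all $|z|\le A$ and large $n$,

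$$|X_n(z)-\mu_f(\Phi(z-\cdot))|\le C^{m_n}n^{-1/4}\le\tfrac12.$$

If $\operatorname{dist}(z,L_f)\ge\delta_n$, then (1.1) gives $X_n(z)\le3/2$. If $z\in L_f$, the curve spends time at least $\delta_n/(2A)$ within $\delta_n/2$ of $z$. Then (1.1) gives

$$X_n(z)\ge-\frac32+\frac{\delta_n}{2A}\cdot\frac{d_n^2}2=2d_n\log d_n-\frac32\ge2.$$

Both inclusions in (2.2) therefore hold on $\Omega_n$. By (1.5), the risk is at most $\delta_n+2An^{-2}$. The Borel–Cantelli lemma gives (2.2).

For the lower bound we need the following lemma. Its calculation with moments is standard [see Wu and Yang (2020)]. Section 1e transfers that calculation to the fixed design.

**LEMMA 4.1.** *Let $m=\lceil2\log n/\log\log n\rceil$. Suppose that $|f|,|g|\le\sigma/10$, that $|f'|,|g'|\le A$, and that $\mu_f=\mu_g$ on $\mathcal P_m$. If $n\ge n_0(A,\sigma)$, every estimator $\hat L$ based on (0.2) satisfies*

$$\max\{\mathbb E_fd_H(\hat L,L_f),\ \mathbb E_gd_H(\hat L,L_g)\}\ge\tfrac14d_H(L_f,L_g).$$

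Apply it to the pair in Theorem 1(i), constructed with $\min(A,\sigma/10)$ in place of $A$. Since $m^{-1}\log m\asymp(\log\log n)^2/\log n$, this completes the proof of (2.1).

**PROOF OF LEMMA 4.1.** By scaling, take $\sigma=1$. Let $\mathbb P_f$ be the law of a uniformly random permutation of (0.1). The set (0.2) is a function of this permuted sample. Let $\varphi$ be the standard normal density on the plane, and put

$$\varphi_f=n^{-1}\sum_k\varphi(\cdot-f(k/n)),\qquad\mathbb Q_f=\varphi_f^{\otimes n}.$$

Two unit normal laws with means $z,z'$ have $\chi^2$ divergence $e^{|z-z'|^2}-1$. Thus (1.6) applies with $u=e^{1/25}-1$, and it gives $\chi^2(\mathbb P_f\|\mathbb Q_f)<1/16$. The total variation distance between $\mathbb P_f$ and $\mathbb Q_f$ is therefore at most $1/8$. The same holds for $g$.

Translate both curves so that $\sum_kf(k/n)=0$. They remain in the unit disc, and their moments still agree up to degree $m$. By Jensen's inequality, $\varphi_f\ge e^{-1/2}\varphi$.

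Let $\Delta_{ab}$ be the difference between the averages of $x^ay^b$ over the points $f(k/n)$ and over the points $g(k/n)$. Expanding the identity $\int\varphi(\cdot-z)\varphi(\cdot-z')/\varphi=e^{\langle z,z'\rangle}$ gives

$$\chi^2(\varphi_g\|\varphi_f)\le2\int\frac{(\varphi_f-\varphi_g)^2}\varphi=2\sum_{a,b\ge0}\frac{\Delta_{ab}^2}{a!\,b!}.$$

For $a+b\le m$, only the Riemann sum errors contribute, so $|\Delta_{ab}|\le C(a+b)/n$. In all cases $|\Delta_{ab}|\le2$. The sum is therefore $O(n^{-2}+2^m/m!)=o(1/n)$.

It follows that the total variation distance between $\mathbb Q_f$ and $\mathbb Q_g$ tends to zero. That between $\mathbb P_f$ and $\mathbb P_g$ is then at most $1/4+o(1)\le1/2$. By the triangle inequality, the sum of the two risks is at least

$$d_H(L_f,L_g)\int\min(d\mathbb P_f,d\mathbb P_g)\ge\tfrac12d_H(L_f,L_g).\qquad\square$$

## 5. Proof of Theorem 3

As in Section 4, Theorem 1(ii) and Lemma 4.1 give (2.4). In the same way, Theorem 1(iii) gives a constant $v_0>0$ such that

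$$R_n(v)\ge c(\log\log n/\log n)^\beta,\qquad0\le v\le v_0. \tag{5.1}$$

Corollary 4 follows from (2.1), (2.3), (2.4) and (5.1), since $R_n(v)\le R_n(0)$. Only (2.3) remains. It rests on the first of the following lemmas, whose proof uses the second.

**LEMMA 5.1.** *Let $\beta>1$ and $0<\eta<1/4$. There is a constant $C_0$ with the following property for all large $m$. If*

$$f,g\in\mathcal F\big(C_0(\log m)^{-2(\beta-1)}\big),\qquad d_H(L_f,L_g)\ge m^{-\beta(1-4\eta)},$$

*then some $P\in\mathcal P_m$ with $\|P\|_1\le C^m$ satisfies $|\mu_f(P)-\mu_g(P)|\ge1$.*

**LEMMA 5.2.** *Let $0<a_1\le\dots\le a_N$, and let $\tau=e^{-\lambda}$ with $\lambda>0$. There are positive integers $s_j$ such that $Q(u)=\prod_j(1-u/a_j)^{s_j}$ satisfies $|Q(u)|\le\tau$ for every real $u$ with $\min_j|u/a_j-1|\le\tau$. Moreover, for every $\kappa>0$,*

$$\sum_js_j\le\Big(1+\frac\lambda\kappa\Big)\exp\Big(\frac{2\kappa N}\lambda+\frac2\kappa\log\frac{a_N}{a_1}\Big). \tag{5.2}$$

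Take $m=m_n$, and fix a sequence in the class of Lemma 5.1 that is dense in it for the uniform norm. Let $\hat f$ be the first member for which $|\hat\mu_n(P)-\mu_{\hat f}(P)|\le2n^{-1/4}$ for all monomials $P$ of degree at most $m$. If there is no such member, take the first one in the sequence.

When $f$ belongs to the class and $\Omega_n$ occurs, such a member exists, and

$$|\mu_f(P)-\mu_{\hat f}(P)|\le3n^{-1/4}\|P\|_1,\qquad P\in\mathcal P_m.$$

Since $3n^{-1/4}C^m<1$ for large $n$, Lemma 5.1 bounds the risk of $L_{\hat f}$ by $m^{-\beta(1-4\eta)}+2An^{-2}$. Now $\log m_n\sim\log\log n$, and $\eta$ is arbitrary. This proves (2.3).

**PROOF OF LEMMA 5.1.** Put

$$v=C_0(\log m)^{-2(\beta-1)},\quad\Lambda_0=m^{-1+3\eta},\quad\Lambda_1=m^{-1+\eta},\quad\delta=m^{-\beta(1-4\eta)},\quad\tau=m^{-\eta}.$$

Note that $\delta=\Lambda_0^\beta m^{\beta\eta}$. All the $o(1)$ terms below are uniform in $f$ and $g$.

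By symmetry, assume that $\operatorname{dist}(g(t_0),L_f)\ge\delta$ for some $t_0$. By Section 1a, we may use Euclidean coordinates in which $g(t_0)=0$ and $g'(t_0)$ is horizontal. Both trajectories then lie in $|z|\le2A$, and their union has diameter at most $2A$.

Let $\alpha=\min(1,\beta-1)$ and $h=(v/(10A))^{1/\alpha}=m^{-o(1)}$. Then

$$|f'(s)-f'(t)|\le|f'(t)|/10\quad\text{for }|s-t|\le h, \tag{5.3}$$

and likewise for $g$.

*Step 1. Counting the returns.* Among the times in $[0,1]$ at which $f$ lies in the square $[-\Lambda_0,\Lambda_0]^2$, choose a maximal $h$-separated set $t_1<\dots<t_N$. Call the arcs $f([t_j-h,t_j+h])$ *passages*. They cover the part of $L_f$ in the square.

Suppose that $p$ consecutive times $t_j$ span an interval of length $w$. Let $\Pi$ be the polynomial of degree less than $p$ that interpolates $f$ at these times. Lagrange's formula gives $|\Pi'|\le C\Lambda_0h^{1-p}\le v/2$ on $[0,1]$.

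Apply Rolle's theorem to the real and imaginary parts of $f-\Pi$. Each of their derivatives of order at most $p-1$ vanishes somewhere in the interval. Since $\Pi^{(p-1)}$ is constant, the Hölder condition and repeated integration give $|f'-\Pi'|\le2Aw^{\beta-1}$ there. Hence $w^{\beta-1}\ge v/(4A)$. For large $m$ it follows that

$$N\le p+p(4A/v)^{1/(\beta-1)}\le c_0\log^2m,\qquad c_0=2p(4A/C_0)^{1/(\beta-1)}. \tag{5.4}$$

*Step 2. Choosing a point of $L_g$.* Call a passage *steep* if $|\operatorname{Im}f'(t_j)|\ge|f'(t_j)|/2$, and *flat* otherwise.

On a flat passage, (5.3) gives $|\operatorname{Re}f'|\ge v/2$. Since $vh/\Lambda_0\to\infty$, the passage is the graph $y=\phi_j(x)$ of a function on an interval containing $[-\Lambda_0,\Lambda_0]$. By the inverse function theorem and the chain rule, the Hölder norm of $\phi_j$ of order $\beta$ is at most $Cv^{-C}=m^{o(1)}$. In the same way, $g([t_0-h,t_0+h])$ is the graph of a function $\phi_0$ with the same bound, and $\phi_0(0)=\phi_0'(0)=0$.

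Let $V_j$ be the Taylor polynomial of $\phi_j$ at $0$ of degree $p-1$. For $j=0$ and for every flat passage,

$$|\phi_j-V_j|\le m^{o(1)}\Lambda_0^\beta=\delta\,m^{-\beta\eta+o(1)}\quad\text{on }[-\Lambda_0,\Lambda_0]. \tag{5.5}$$

For each flat passage put $D_j=V_j-V_0$. Then $|D_j(0)|=|\phi_j(0)|\ge\delta$. Mark the real parts of the roots of $D_j$ on the $x$-axis.

Next put

$$b=\Lambda_1+\max_{|x|\le\Lambda_0}|\phi_0(x)|\le\Lambda_0\big(m^{-2\eta}+m^{o(1)}\Lambda_0^\alpha\big).$$

On a steep passage, (5.3) shows that $\operatorname{Im}f'$ has constant sign and that $|\operatorname{Re}f'|\le3|\operatorname{Im}f'|$. The points of the passage in the strip $|y|\le b$ therefore have abscissas within $6b$ of one another. If there are such points, mark one of their abscissas.

There are at most $pN$ marks. Hence some $x_1\in[-\Lambda_0/2,\Lambda_0/2]$ has distance at least

$$\Lambda_2=\Lambda_0/(2p(N+1))=\Lambda_0m^{-o(1)}$$

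from every mark. Let $z_1=x_1+i\phi_0(x_1)\in L_g$, and let $\mathcal B$ be the closed disc with center $z_1$ and radius $\Lambda_1$. For large $m$, this disc lies in both the square and the strip, and $7b<\Lambda_2$. It therefore meets no steep passage.

*Step 3. Reduction to one variable.* For each flat passage put $d_j=D_j(x_1)$. Every root $\zeta$ of $D_j$ has $|x_1-\zeta|\ge\Lambda_2$, and so $|\zeta|\le(1+\Lambda_0/\Lambda_2)|x_1-\zeta|$. Factoring $D_j$ gives

$$|d_j|\ge\delta(1+\Lambda_0/\Lambda_2)^{-p}=\delta\,m^{-o(1)}.$$

It also gives, for $|x-x_1|\le\Lambda_1$,

$$|D_j(x)/d_j-1|\le(1+\Lambda_1/\Lambda_2)^p-1\le m^{-2\eta+o(1)}.$$

The coefficients of $D_j$ are at most $m^{o(1)}$, so $m^{-\beta}\le|d_j|\le m$ for large $m$.

Let $U(x,y)=y-V_0(x)$. Since $\beta>1$, these bounds and (5.5) have two consequences for large $m$.

- At every point of $L_f\cap\mathcal B$, we have $|U^2/d_j^2-1|\le\tau$ for some flat passage $j$.
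- On the graph of $\phi_0$ over $[-\Lambda_0,\Lambda_0]$, we have $U^2/d_j^2\le\tau$ for every flat passage $j$.

Apply Lemma 5.2 to the numbers $d_j^2$, with $\lambda=\eta\log m$ and $\kappa=32(\beta+1)/\eta$. If there are no flat passages, take $Q=1$. Choose $C_0$ so large that $c_0\le\eta^2/(16\kappa)$ in (5.4). Each of the two terms in the exponent of (5.2) is then at most $(\eta/8)\log m$. Thus $\sum s_j\le m^{\eta/2}$ for large $m$.

Consequently $|Q(U^2)|\le\tau$ on $L_f\cap\mathcal B$. On the graph of $\phi_0$ over $[-\Lambda_0,\Lambda_0]$, we have $Q(U^2)\ge1-\tau\sum s_j\ge1/2$.

*Step 4. Localization.* Let $d=\lfloor m/8\rfloor$, and define the nonnegative polynomials

$$W=\big(2Q(U^2)\big)^{2\lceil2/\eta\rceil},\qquad\Psi(z)=\Big(\frac{\Phi_{d,\Lambda_1}(z-z_1)}{\Phi_{d,\Lambda_1}(0)}\Big)^2.$$

The degree of $W$ is $O(m^{\eta/2})$. Both $\|W\|_1$ and the maximum of $W$ on $|z|\le2A$ are at most $\exp(Cm^{\eta/2}\log m)$. Hence $W\Psi\in\mathcal P_m$ and $\|W\Psi\|_1\le C^m$.

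On $L_f\cap\mathcal B$ we have $W\le Cm^{-4}$ and $\Psi\le1$. On the rest of $L_f$, (1.1) gives $\Psi\le4e^{-cm^\eta}$. Therefore $\mu_f(W\Psi)=O(m^{-4})$.

Write $z_1=g(t_*)$, with $|t_*-t_0|\le\Lambda_0/v$. For $|t-t_*|\le m^{-2}$, the point $g(t)$ lies on the graph of $\phi_0$ over $[-\Lambda_0,\Lambda_0]$, and it is within $A/m^2$ of $z_1$. At such points $W\ge1$, and (1.2) gives $\Psi\ge1/4$. Hence $\mu_g(W\Psi)\ge m^{-2}/2$.

The polynomial $P=4m^2W\Psi$ has the required properties. □

**PROOF OF LEMMA 5.2.** Define successively

$$r_j=\lambda+2\sum_{l<j}s_l\log(a_j/a_l),\qquad s_j=\lceil r_j/\lambda\rceil\le2r_j/\lambda.$$

Suppose that $|u/a_j-1|\le\tau$, so that $0\le u\le2a_j$. For $l>j$ we have $|1-u/a_l|\le1$. For $l<j$ we have

$$|1-u/a_l|\le2a_j/a_l-1\le(a_j/a_l)^2.$$

Hence $\log|Q(u)|\le-s_j\lambda+(r_j-\lambda)\le-\lambda$.

For the degree, put $S_j=s_1+\dots+s_j$ and $\Delta_j=\log(a_{j+1}/a_j)$. Then

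$$r_{j+1}=r_j+2S_j\Delta_j,\qquad S_{j+1}\le S_j+2r_{j+1}/\lambda.$$

It follows that

$$r_{j+1}+\kappa S_{j+1}\le\Big(1+\frac{2\kappa}\lambda\Big)\Big(1+\frac{2\Delta_j}\kappa\Big)(r_j+\kappa S_j).$$

Since $r_1+\kappa S_1=\lambda+\kappa$, iteration gives (5.2). □

## 6. Remarks

(i) *Positive speed without a uniform bound.* Condition (0.3) alone does not improve (2.1). Construct the pair of Section 4 with norms strictly less than $A$, and add $ae^{2\pi i\theta}$ to both curves. A derivative can vanish only when the complex number $a$ lies on one of two smooth curves. So (0.3) holds for almost every $a$. For fixed $n$, the Hausdorff and total variation distances in Lemma 4.1 are continuous in $a$. The lower bound therefore persists for small $a$.

(ii) *Random design.* Theorems 2 and 3 remain true when the times $k/n$ are replaced by independent uniform variables, independent of the errors. In Section 1d, condition on the design and use Hoeffding's inequality in place of the Riemann sum bound. In Lemma 4.1, the observations are then i.i.d., and Section 1e is not needed.

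(iii) *Curves in higher dimensions.* Theorem 2 extends to curves in Euclidean space of any fixed dimension at least two. The upper bound has the same proof, and the plane examples give the lower bound. Our proof of (2.3) is restricted to the plane.

(iv) *Questions.* We have not determined the exponent of $\log n$ when $v_n$ is a fixed multiple of $(\log\log n)^{-2(\beta-1)}$. Theorem 3 confines it near $-\beta$ for large multiples and near $-1$ for small ones. Does it exist for each multiple, and does it vary continuously? The proof of (2.3) also uses the absence of endpoints, since every passage must continue for time $h$ in both directions. Do curves with endpoints have the same threshold?
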